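# The Limits of Approximate Volume Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

$L_p$ volume sampling picks $k$ of the given points with probability proportional to the $p$-th power of the volume they span. For $p>2$ we approximate this distribution within a factor $e^{(p/2-1)k+O(p)}$, and for large $p$ we show that a factor $e^{(p/2-O(\log p))k}$ is impossible unless NP = RP. At $p=\infty$ we find the exact constant: for every $\gamma>0$, it is NP-hard to approximate the maximum volume within $e^{(1/2-\gamma)k}$. Thus Nikolov's algorithm for the largest simplex and the maximum subdeterminant is optimal. We also determine the optimal approximation ratios for D-, A- and E-optimal design with repetitions, for every fixed ratio of budget to dimension, and we rule out any constant factor for column subset selection. All the lower bounds come from one reduction. It shows that, even when the input contains an almost orthonormal basis, it is hard to select vectors with a better spectrum than independent random ones.

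**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** volume sampling, determinant maximization, hardness of approximation

## 1. INTRODUCTION

A standard way to choose a few representatives from points $a_1,\dots,a_m\in\mathbb R^n$ is to favor subsets of large volume. Deshpande and Varadarajan [9] showed that $k$ points drawn by $L_p$ volume sampling span a $(k+1)$-approximation to the best $k$-dimensional subspace in $L_p$-error. They had no efficient exact sampler, so they used one that may overweight a subset by a factor $(k!)^p$. An efficient exact sampler was later found for $p=2$ [8], and an arbitrarily accurate one for $p\le2$ [2]. Recent work on matroid intersection extends such methods to products of two measures [5].

For large $p$ an exponential loss is unavoidable [21], and we ask how large it must be. The limiting case $p=\infty$ is the problem of finding the largest simplex, studied since Khachiyan [14]. Its best algorithm [19] solves a convex relaxation and rounds it by random sampling. The rounding loses as much as independent random unit vectors lose against an orthonormal basis. We prove that no efficient algorithm can avoid this loss, either for the volume or for the other classical measures of how well a set of vectors spans the space.

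## 2. OUR RESULTS

For a set or multiset $S$ of indices, let $A_S$ be the matrix with columns $a_i$, $i\in S$, and let $H_S$ be their span. Put $M_S=A_SA_S^T$ and $\mathrm{vol}(S)=\det(A_S^TA_S)^{1/2}$. Logarithms are natural. We study three problems.

**Approximate Volume Sampling:** For $|S|=k$, let $P_S=\mathrm{vol}(S)^p/Z_p$, where $Z_p=\sum_{|T|=k}\mathrm{vol}(T)^p>0$. A sampler has *factor* $\Lambda$ if it outputs each $k$-subset $S$ with probability at most $\Lambda P_S$. For $p=\infty$ the task is to maximize $\mathrm{vol}(S)$.

**Optimal Design:** Given $N\ge n$, choose a multiset $S$ of size $N$ that maximizes $\det(M_S)^{1/n}$ (D-design), minimizes $\mathrm{tr}\,M_S^{-1}$ (A-design), or maximizes $\lambda_{\min}(M_S)$ (E-design).

**Column Subset Selection:** Choose a $k$-subset $S$ that minimizes the $L_p$-error $(\sum_i d(a_i,H_S)^p)^{1/p}$.

Our results compare with earlier work as follows.

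1. It is NP-hard to approximate the maximum volume within $e^{(1/2-\gamma)k}$ for any $\gamma>0$, even when $k=n$ (Theorem 9). This matches the factor $e^{k/2+o(k)}$ of Nikolov [19]. Hardness within $c^k$ was known for constants $c$ barely above 1 [15, 7, 10]. For the squared volume, the base $2^{1/506}$ of [10] (see [21]) becomes $e$.

2. For $p>2$ we give a sampler with factor $2e^{(p/2-1)(k+11)}$ (Theorem 1), in place of the $(k!)^p$ of [9]. For large $p$, no efficient sampler has factor $e^{(p/2-C\log p)k}$ unless NP = RP, and it is NP-hard to approximate $Z_p$ within this factor (Theorem 10). Here $C$ is an absolute constant. So the coefficient of $pk$ in the optimal exponent tends to $1/2$. Ohsaka [21] obtained a tiny positive coefficient, for $p\ge2\cdot10^{10^{13}}$. We do not determine the exact exponent for a fixed finite $p$.

3. For every rational $\rho>1$ and $N=\rho n$, it is NP-hard to achieve any constant below the limits in this table (Theorem 9).

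   | Design | Known ratio | Limit as $n\to\infty$ |
   |---|---|---|
   | D | $N\,((N-n)!/N!)^{1/n}$ [25] | $e(1-1/\rho)^{\rho-1}$ |
   | A | $N/(N-n+1)$ [20] | $\rho/(\rho-1)$ |
   | E | $(1-\sqrt{(n-1)/N})^{-2}$ [16] | $(1-\rho^{-1/2})^{-2}$ |

   For $N=n$, A-design and E-design are hard within every constant. Hardness of A-design within some constant was shown in [20].

4. For $p\ge2$, column subset selection is NP-hard to approximate within any constant. If the algorithm may use $(1+\gamma)k$ points, every factor below $\sqrt{(1+\gamma)/(2\gamma)}$ remains hard (Theorem 11). For $p=2$, volume sampling achieves $\sqrt{(1+\gamma)/\gamma}$ [12], so it is optimal up to $\sqrt2$. The earlier results we know of are NP-completeness [24] and the absence of an approximation scheme assuming hardness of Unique Games [6].

The lower bounds rest on Theorem 2, whose proof has three parts.

(a) In Section 4 we reduce from Label Cover, as did [7, 21]. Each label of a right vertex gets its own generic orthonormal basis of that vertex's coordinates. This is an analogue of Feige's partition systems [11], with bases in place of partitions. Neighbors that agree on a label contribute orthogonal vectors, while neighbors that disagree contribute vectors that look independent.

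(b) If no good labeling exists, we show that every selection is close to one that puts little weight on any single label.

(c) In Section 5 we show that such a selection does no better than random vectors. We derive a self-consistent equation of the kind studied in [13], by integration by parts over rotations as in [22]. We then bound its solution by a convexity argument, in the spirit of the Moore bound for irregular graphs [1].

## 3. APPROXIMATE VOLUME SAMPLING

This section gives the upper bound, in the real arithmetic model. It combines a variant of Lewis weights with the rounding idea of [19].

Let $\alpha=p/2>1$. For positive weights $w_i$ write $w^S=\prod_{i\in S}w_i$, and define a distribution on $k$-subsets by
$$\mu(S)=(w^S)^{1-1/\alpha}\,\mathrm{vol}(S)^2/F(w),$$
where $F(w)$ is the normalizer. This is $L_2$ volume sampling of rescaled points. So we can sample from $\mu$, and compute $F$ and the marginals $x_i=\Pr_\mu(i\in S)$, in polynomial time [8]. The measure $\mu$ is strongly Rayleigh and hence negatively associated [3, 4], which gives $\mu(S)\le\prod_{i\in S}x_i$.

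> **Reweighted Volume Sampling**
>
> 1. Initialize $w_i=1/m$ for all $i$. While one of these moves is possible, make it and recompute the marginals:
>
>    (a) If $x_i>e^{2/k}w_i$, multiply $w_i$ by $e^{1/k}$.
>
>    (b) If $x_i<e^{-2/k}w_i$ and $w_i>1/m$, divide $w_i$ by $e^{1/k}$.
>
> 2. Draw $S$ from $\mu$ until $r(S):=\mu(S)/w^S\ge e^{-k-9}$. Output $S$.

**THEOREM 1.** *The above procedure runs in expected polynomial time and has factor $2e^{(p/2-1)(k+11)}$.*

PROOF. The weights stay in $[1/m,1]$. Let $\Phi=\frac{\alpha}{\alpha-1}\log F-\sum_iw_i$, so that $\partial\Phi/\partial\log w_i=x_i-w_i$. Since $x_i$ is nondecreasing in $w_i$, each move raises $\Phi$ by at least $1/(2k^2m)$. The total increase is at most $k\log m+1$, so there are polynomially many moves.

After step 1 we have $x_i\le e^{2/k}w_i$ for all $i$, and therefore $r(S)\le e^2$. We also have $\sum_iw_i\le1+e^{2/k}k\le k+8$, so $\sum_Sw^S\le e^{k+8}$. Hence a draw is rejected with probability at most $1/e$, and each $S$ is output with probability at most $2\mu(S)$.

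Finally, $\mathrm{vol}(S)^p=F^\alpha\mu(S)r(S)^{\alpha-1}$. For an accepted $S$ this gives
$$P_S=\frac{\mu(S)r(S)^{\alpha-1}}{\mathbb E_\mu[r^{\alpha-1}]}\ge\mu(S)e^{-(k+11)(\alpha-1)}.\qquad\square$$

## 4. THE REDUCTION

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a matrix $A$ with $n$ rows and $\eta>0$, define
$$y_\eta(A)=\frac1n\,\mathrm{tr}\left[AA^T(\eta I+AA^T)^{-1}\right].$$
This is a smoothed count of the fraction of eigenvalues of $AA^T$ above $\eta$. The function $\sigma\mapsto\sigma^2/(\eta+\sigma^2)$ increases from 0 to 1 and is $\eta^{-1/2}$-Lipschitz. So interlacing and Mirsky's inequality for singular values give
$$|y_\eta(A)-y_\eta(A')|\le\min\left\{\frac{\mathrm{rank}(A-A')}{n},\ \frac{\|A-A'\|_1}{n\sqrt\eta}\right\}.\tag{1}$$

Let $Y(\rho,\eta)$ be the smaller root of
$$(1-Y)(\rho-Y)=\eta Y.\tag{2}$$
By the Marchenko–Pastur law [17], it is the limit of $y_\eta$ for $\rho n$ independent random unit vectors. It lies in $[0,\min(1,\rho)]$, increases with $\rho$, and decreases with $\eta$. By (2), the product $\eta Y$ increases with $\eta$.

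**THEOREM 2.** *Fix a rational $\rho_0\ge1$ and $0<\epsilon<1/10$. Given rational vectors $a_1,\dots,a_m\in\mathbb R^n$ of norm at most 1, it is NP-hard to distinguish between the following cases.*

*YES: Some set $S$ of size $\rho_0n$ has $M_S\succeq(1-\epsilon)\rho_0I$.*

*NO: For every multiset $S$ of size $N\le n/\epsilon$ and every $\eta\in[\epsilon,1/\epsilon]$,*
$$y_\eta(A_S)\le Y(N/n,\eta)+7\epsilon.$$

*Moreover, the instances satisfy $n/\epsilon\le m\le\rho_0\epsilon^{-c}n$ for an absolute constant $c$, and $\sum_ia_ia_i^T\succeq(1-2\epsilon)(m/n)I$.*

### 4.1 The construction

A Label Cover instance consists of a simple bipartite graph $(V,U,E)$, label sets $\Sigma_V,\Sigma_U$, and maps $\pi_e:\Sigma_V\to\Sigma_U$ for $e\in E$. A labeling satisfies $e=(v,u)$ if $\pi_e$ sends the label of $v$ to the label of $u$. The value of the instance is the largest fraction of edges that a labeling satisfies. We use two published results.

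**THEOREM 3 ([23, 11]).** *For every $0<\delta<1/2$ there is $t=O(\log(1/\delta))$ such that it is NP-hard to distinguish value 1 from value at most $\delta$, for instances with $|\Sigma_V|=7^t$, $|\Sigma_U|=2^t$, all degrees in $V$ equal to $3^t$, and all degrees in $U$ equal to $5^t$.*

These instances are $t$-fold repetitions of the clause-variable game for 3SAT. A label in $\Sigma_V$ gives truth values to the literals of $t$ clauses. Let $\Sigma'\subset\Sigma_V$ consist of the labels that make an odd number of literals true in each clause. Every $\pi_e$ maps the uniform distribution on $\Sigma'$ to the uniform distribution on $\Sigma_U$.

**THEOREM 4 ([18, Theorem 5.17]).** *Let $\phi$ be a function of any number of independent Haar random matrices in $SO(D)$ that is $L$-Lipschitz in their joint Frobenius norm. Then $\Pr(|\phi-\mathbb E\phi|\ge\tau)\le2\exp(-(D-2)\tau^2/(24L^2))$.*

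Take $\delta=\epsilon^{14}/2$. Replacing all vertices on one side by equally many copies preserves the value. First copy the vertices of $U$, so that the degree $\Delta$ in $V$ is even and $\rho_0\Delta$ is an integer. Then copy the vertices of $V$, so that the degree $D$ in $U$ is a large constant, to be chosen last.

*In the rest of Sections 4 and 5, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$ and $\rho_0$.* They do not depend on $D$, the instance, the selection $S$, or $\eta\in[\epsilon,1/\epsilon]$.

For $0\le j<\rho_0\Delta$, let $f_j\in\mathbb R^\Delta$ have the coordinates
$$\sqrt{\tfrac2\Delta}\cos\tfrac{\pi(2l-1)j}{\rho_0\Delta},\qquad\sqrt{\tfrac2\Delta}\sin\tfrac{\pi(2l-1)j}{\rho_0\Delta},\qquad1\le l\le\Delta/2.$$
These are unit vectors with squared entries at most $2/\Delta$. Summing geometric series gives $\sum_jf_jf_j^T=\rho_0I$. At each $v\in V$, we index the coordinates of $f_j$ by the edges at $v$.

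Let $n=|E|=D|U|=\Delta|V|$. Split $\mathbb R^E$ into blocks $\mathbb R^D$, one for the edges at each $u\in U$. Write $\mathbf 1_e$ for the coordinate vector of the edge $e$.

> **From Label Cover to Vectors**
>
> 1. For each $u\in U$ and $b\in\Sigma_U$, choose a rotation $Q_{ub}\in SO(D)$ of block $u$, as in Lemma 5.
>
> 2. For each $v\in V$, $\ell\in\Sigma_V$ and $0\le j<\rho_0\Delta$, form the unit vector
> $$a(v,\ell,j)=\sum_{e=(v,u)}f_j(e)\,Q_{u,\pi_e(\ell)}\mathbf 1_e.$$
>
> 3. List this vector $\lceil|\Sigma_V|/\epsilon\rceil$ times if $\ell\in\Sigma'$, and once otherwise.
>
> 4. Round the entries toward zero to rationals, changing the $n\times m$ matrix by at most $\epsilon^3$ in operator norm.

Each row and column of the matrix has a bounded number of nonzero entries, and by Lemma 5 these come from a fixed finite set. So step 4 needs only a fixed table, and the reduction is deterministic.

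We separate the rotations from the combinatorics as follows. For a multiset $S$ of $N$ triples $(v,\ell,j)$, let $W$ have $N$ columns and rows indexed by $E\times\Sigma_U$. The column of $(v,\ell,j)$ has the entry $f_j(e)$ in row $(e,\pi_e(\ell))$ for each edge $e$ at $v$, and zeros elsewhere. Let $W_{ub}$ be the $D\times N$ submatrix formed by the rows $(e,b)$ with $e$ at $u$. Before rounding, $A_S=QW$, where $Q$ is the block matrix of rotations defined by
$$(QW)_u=\sum_bQ_{ub}W_{ub}.$$
Here a subscript $u$ selects the rows of block $u$. Note that $\|Q\|=\sqrt{|\Sigma_U|}$. We write $\tilde Q$ for the same block matrix with all rotations independent and Haar random.

Call $S$ *bounded* if no triple occurs more than $\epsilon^{-2}$ times. In that case $\|W\|=O(1)$, because $W$ is block diagonal over $v$ with $O(1)$ unit columns in each block. Call a matrix $W$ *light* if $\|W_{ub}\|_F^2\le\epsilon^3D$ for all $u,b$.

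PROOF OF THEOREM 2. We first consider the vectors before rounding. For each $v$ and $\ell$,
$$\sum_ja(v,\ell,j)a(v,\ell,j)^T=\rho_0\sum_{e=(v,u)}Q_{u,\pi_e(\ell)}\mathbf 1_e\mathbf 1_e^TQ_{u,\pi_e(\ell)}^T.\tag{3}$$
Suppose a labeling satisfies every edge, and sum (3) over $v$ with $\ell$ the label of $v$. All edges at $u$ use the same rotation, so these $\rho_0n$ vectors have $M_S=\rho_0I$.

For any instance, the sum of (3) over all $v$ and all $\ell\in\Sigma'$ uses every pair $(e,b)$ equally often, so it is a multiple of $I$. These vectors make up at least a $1-\epsilon$ fraction of the list. After rounding we obtain the YES case and the bound on $\sum_ia_ia_i^T$. The bounds on $m$ follow from step 3 and Theorem 3.

Now suppose the value is at most $\delta$, and let $S$ have size $N\le n/\epsilon$. By (1), undoing the rounding changes $y_\eta$ by at most $\epsilon$. At most $\epsilon n$ distinct triples occur more than $\epsilon^{-2}$ times. Replacing their columns by zero changes $y_\eta$ by at most $\epsilon$, and leaves a bounded multiset padded with zero columns. Lemmas 5 and 6 then give a light matrix $W'$ with
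$$|y_\eta(A_S)-\mathbb E\,y_\eta(\tilde QW')|\le5\epsilon\quad\text{for all }\eta\in[\epsilon,1/\epsilon].\tag{4}$$
It has $N$ columns of norm at most 1, and $\|W'\|=O(1)$. Theorem 7 bounds the expectation by $Y(N/n,\eta)+\epsilon+O(1/D)$. Choose $D$ so large that Lemma 5 applies and all the $O(1/D)$ terms of Section 5 are at most $\epsilon$. □

### 4.2 Fixing the rotations

**LEMMA 5.** *For large $D$, there are a fixed finite family of rotations and a polynomial time rule for choosing the $Q_{ub}$ from it, such that for every instance, every bounded $S$ and every $\eta\in[\epsilon,1/\epsilon]$,*
$$|y_\eta(QW)-\mathbb E\,y_\eta(\tilde QW)|\le\epsilon.$$

PROOF. For any rotations, the spectrum of $M=QWW^TQ^T$ lies in $[0,C]$ with $C=O(1)$. The series
$$\frac1{\eta+\lambda}=\sum_{i\ge0}\frac{(C-\lambda)^i}{(\eta+C)^{i+1}}$$
converges uniformly for $\lambda\in[0,C]$ and $\eta\ge\epsilon$. So $\lambda/(\eta+\lambda)$ is within $\epsilon/3$ of a polynomial of degree $J=O(1)$ with coefficients $O(1)$. It therefore suffices to bring each local moment
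$$\phi_{u,i}=\mathrm{tr}\,(M^i)_{uu}/D,\qquad u\in U,\ i\le J,$$
within a small $\tau=\Omega(1)$ of its expectation under $\tilde Q$.

Join two vertices of $U$ if they have a common neighbor. Copying $V$ does not change this graph, so its degree is $O(1)$. Color it greedily with $O(1)$ colors so that vertices within distance $2J$ have different colors. Draw one Haar rotation for each pair of a color and a label, and let $Q_{ub}$ be the one for the color of $u$ and the label $b$.

The block $M_{uu'}$ vanishes unless $u$ and $u'$ are equal or joined. Hence $\phi_{u,i}$ depends only on the rotations in the ball of radius $J$ around $u$. The colors in this ball are distinct, so $\phi_{u,i}$ has the same distribution as under $\tilde Q$. Moving these rotations by $\zeta$ in Frobenius norm moves $(M^i)_{uu}$ by $O(\zeta)$ in that norm. Thus $\phi_{u,i}$ is $O(D^{-1/2})$-Lipschitz, and by Theorem 4 it deviates by $\tau$ with probability $e^{-\Omega(D^2)}$.

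It remains to count the functions $\phi_{u,i}$ of the drawn family, over all instances and all bounded $S$. Such a function is determined by $i$, the color of $u$, and the following data for each of the $O(D)$ vertices $v$ adjacent to the ball:

- the multiplicities of the triples at $v$;
- which of the edges at $v$ enter the ball;
- for each such edge, the map $\pi_e$, the color of its endpoint, and its position among the $D$ edges there.

So there are only $D^{O(D)}$ functions. For large $D$, a union bound shows that one family works for all of them. This family depends only on $\epsilon$ and $\rho_0$, and we build it into the reduction. □

### 4.3 From selections to labelings

**LEMMA 6.** *Suppose the value is at most $\delta$ and $N\le n/\epsilon$. Then setting some rows of $W$ to zero gives a light matrix $W'$ with $|y_\eta(QW)-y_\eta(QW')|\le2\epsilon$, for every choice of rotations and every $\eta\ge\epsilon$.*

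PROOF. Let $L_u=\{b:\|W_{ub}\|_F^2>\epsilon^3D\}$ and $K=\epsilon^{-5}$. Since $\|W\|_F^2\le D|U|/\epsilon$, we have $\sum_u|L_u|\le\epsilon^{-4}|U|$. So $|L_u|>K$ for at most $\epsilon|U|$ vertices. For these vertices set every $W_{ub}$ to zero and empty the list $L_u$. This changes at most $\epsilon n$ rows of $QW$, and hence changes $y_\eta$ by at most $\epsilon$.

For $v\in V$, let $\beta_v$ be the maximum over $\ell$ of the fraction of edges $e=(v,u)$ at $v$ with $\pi_e(\ell)\in L_u$. Give each $v$ a maximizing label, and give each $u$ with a nonempty list a random label from it. The expected fraction of satisfied edges is at least $\sum_v\beta_v/(K|V|)$. Hence $\sum_v\beta_v\le K\delta|V|$.

Now set $W_{ub}=0$ for all $b\in L_u$. The result $W'$ is light. Consider the resulting change in the $N_v$ columns of $QW$ that belong to $v$. Each column changes by a vector of squared norm at most $2\beta_v$. All these vectors lie in the span of the $Q_{ub}\mathbf 1_e$ with $e=(v,u)$ and $b\in L_u$, which has dimension at most $K\Delta$. So the trace norm of the total change is at most
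$$\sum_v\sqrt{K\Delta\cdot2\beta_vN_v}\le\sqrt{2K\Delta\cdot K\delta|V|\cdot N}\le nK\sqrt{2\delta/\epsilon}.$$
By (1), $y_\eta$ changes by at most $K\sqrt{2\delta}/\epsilon=\epsilon$. □

## 5. LIGHT SELECTIONS ARE NO BETTER THAN RANDOM

In this section $W$ is any light matrix with $\|W\|=O(1)$ and with $N$ columns of norm at most 1. Put
$$A=\tilde QW,\qquad G=(\eta I+AA^T)^{-1},\qquad g_u=\mathbb E\,\mathrm{tr}\,G_{uu}/D.$$
Since $\|A\|=O(1)$, we have $\Omega(1)\le g_u\le1/\eta$.

**THEOREM 7.** $\mathbb E\,y_\eta(A)\le Y(N/n,\eta)+\epsilon+O(1/D)$.

PROOF. Take $C_u$ and $B$ from Lemma 8 below. Let $z_1,\dots,z_N$ be an orthonormal eigenbasis of $(I+B)^{-1}$, with eigenvalues $h_i\in(0,1]$. Define the nonnegative numbers
$$c_{ui}=z_i^TC_uz_i,\qquad q_{ui}=g_uc_{ui}h_i.$$
Then $\sum_{u,i}c_{ui}\le(1+\epsilon)N$. By the definition of $B$ and Lemma 8,
$$\sum_uq_{ui}=1-h_i,\qquad\sum_iq_{ui}=D(1-\eta g_u)+e_u,\qquad\sum_u|e_u|=O(n/D).$$
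Let $g$ and $h$ be the averages of the $g_u$ and the $h_i$, and let $y=1-\eta g=\mathbb E\,y_\eta(A)$. Summing in two ways gives
$$\sum_{u,i}q_{ui}=N(1-h)=ny+O(n/D).\tag{5}$$

Apply the inequality $t\ge1+\log t$ at $t=gh/(g_uh_i)$, multiply by $q_{ui}$, and sum. Since $|\log(g_u/g)|=O(1)$, we get
$$gh\sum_{u,i}c_{ui}\ge ny-D\sum_u(1-\eta g_u)\log\frac{g_u}g-\sum_i(1-h_i)\log\frac{h_i}h-O(n/D).$$
Both sums on the right are nonpositive. Indeed, $(h-h_i)\log(h_i/h)\le0$, so by concavity of the logarithm,
$$\sum_i(1-h_i)\log\frac{h_i}h\le(1-h)\sum_i\log\frac{h_i}h\le0.$$
The same argument applies to the numbers $\eta g_u\in(0,1]$. Therefore $(1+\epsilon)gNh\ge ny-O(n/D)$.

Put $\rho=N/n$ and $\eta'=\eta/(1+\epsilon)$. Substituting $g=(1-y)/\eta$ and using (5) yields
$$(1-y)(\rho-y)-\eta'y\ge-O(1/D).$$
The left side is a monic quadratic in $y$ with smaller root $Y(\rho,\eta')\in[0,1]$. Its value at 1 is $-\eta'$, so its larger root is at least $1+\eta'$. Since $y\le1$, it follows that $y\le Y(\rho,\eta')+O(1/D)$. Finally, $Y(\rho,\eta')\le(1+\epsilon)Y(\rho,\eta)$ because $\eta Y$ increases with $\eta$. □

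**LEMMA 8.** *There are numbers $\theta_{ub}\in[1-\epsilon,1+\epsilon]$ such that the matrices*
$$C_u=\sum_b\theta_{ub}W_{ub}^TW_{ub},\qquad B=\sum_ug_uC_u$$
*satisfy*
$$\sum_u\Big|D(1-\eta g_u)-g_u\,\mathrm{tr}\big[C_u(I+B)^{-1}\big]\Big|=O(n/D).$$

PROOF. Let $R=GA$ and $T=I-A^TGA$. Then $\|R\|\le1/(2\sqrt\eta)$ and $\|T\|\le1$. Differentiating $R$ with respect to $A$ gives
$$dR=G\,(dA)\,T-R\,(dA)^TR.$$

Fix $u$ and $b$, and let $X=\tilde Q_{ub}W_{ub}$. Write $E_{ij}$ for the $D\times D$ matrix units, and let $\Gamma=E_{ij}-E_{ji}$. Replacing $\tilde Q_{ub}$ by $e^{t\Gamma}\tilde Q_{ub}$ preserves the distribution of $\tilde Q$. At $t=0$, the derivatives of $X$ and $R_u$ are
$$\Gamma X\qquad\text{and}\qquad G_{uu}\Gamma XT+R_uX^T\Gamma R_u.$$
The derivative of $\mathbb E[X^TE_{ji}R_u]$ is zero. We sum this identity over $i,j$, using
$$\sum_{i,j}\Gamma^TE_{ji}=-(D-1)I,\qquad\sum_{i,j}E_{ji}Z\Gamma=(\mathrm{tr}\,Z)I-Z^T\quad\text{for every }Z.$$
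With $\hat g=\mathrm{tr}\,G_{uu}/D$ and $x=\mathrm{tr}(R_uX^T)/D$, the result is
$$(D-1)\,\mathbb E[X^TR_u]=\mathbb E\big[X^T(D\hat gI-G_{uu})XT\big]+\mathbb E\big[X^T(DxI-XR_u^T)R_u\big].\tag{6}$$

We now measure matrix errors in trace norm. Any product of $X^T$ with matrices of norm $O(1)$ has rank at most $D$, and so has trace norm $O(D)$. Also $X^TX=W_{ub}^TW_{ub}$. Dividing (6) by $D$ therefore gives
$$\mathbb E[(1-x)X^TR_u]=W_{ub}^TW_{ub}\,\mathbb E[\hat gT]+O(1).$$

If all the rotations together move by $\zeta$ in Frobenius norm, then $A$, $G$, $R$ and $X$ move by $O(\zeta)$ in that norm. So $x$ and $\hat g$ are $O(D^{-1/2})$-Lipschitz. By Theorem 4, their mean absolute deviations are $O(1/D)$. Replacing them by their means adds an error of $O(1)$.

Because $W$ is light,
$$|x|\le\frac{\|R_u\|_F\|X\|_F}{D}\le\frac{\epsilon^{3/2}}{2\sqrt\eta}\le\frac\epsilon2.$$
Hence $\theta_{ub}=1/(1-\mathbb Ex)$ lies in $[1-\epsilon,1+\epsilon]$. Multiplying by $\theta_{ub}$ and summing over $b$, we obtain
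$$\mathbb E[A_u^TR_u]=g_uC_u\,\mathbb ET+O(1).\tag{7}$$

The trace of (7) reads
$$D(1-\eta g_u)=g_u\,\mathrm{tr}[C_u\,\mathbb ET]+O(1).\tag{8}$$
The sum of (7) over $u$ reads $I-\mathbb ET=B\,\mathbb ET+O(|U|)$. So $\mathbb ET=(I+B)^{-1}+\Xi$ with $\|\Xi\|_1=O(|U|)$. For any choice of signs, $-B\preceq\sum_u\pm g_uC_u\preceq B$, and $\|B\|=O(1)$. Consequently
$$\sum_u|g_u\,\mathrm{tr}[C_u\Xi]|\le\|B\|\,\|\Xi\|_1=O(|U|).$$
Together with (8) and $|U|=n/D$, this proves the lemma. □

## 6. HARDNESS OF SELECTION AND SAMPLING

From here on, constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $\epsilon\to0$. We may assume that $n$ is large, since instances of bounded size can be solved directly.

### 6.1 Maximum volume and optimal design

**THEOREM 9.** *The following approximation problems are NP-hard.*

1. *Maximum volume with $k=n$, within $e^{(1/2-\gamma)k}$, for any $0<\gamma<1/2$.*
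2. *D-, A- and E-design with $N=\rho n$, for any rational $\rho>1$, within any constant less than $e(1-1/\rho)^{\rho-1}$, $\rho/(\rho-1)$ and $(1-\rho^{-1/2})^{-2}$, respectively.*
3. *A- and E-design with $N=n$, within any constant.*

*The design results also hold when repetitions are forbidden.*

PROOF. Apply Theorem 2 with $\rho_0=\rho\ge1$ and small $\epsilon$. In the YES case, some set of size $\rho n$ has $M_S\succeq(1-\epsilon)\rho I$. Consider any multiset $S$ of size $\rho n$ in the NO case.

For the determinant we use $\log(\epsilon+\lambda)=\log\epsilon+\int_\epsilon^\infty\frac{\lambda}{\eta+\lambda}\frac{d\eta}\eta$. For $\eta>1/\epsilon$ we have $y_\eta(A_S)\le\rho/\eta$. Hence
$$\frac1n\log\det M_S\le\log\epsilon+\int_\epsilon^\infty Y(\rho,\eta)\frac{d\eta}\eta+14\epsilon\log\frac1\epsilon+\rho\epsilon.$$
Let $z=Y(\rho,\epsilon)$. After the substitution $\eta=(1-Y)(\rho-Y)/Y$, the first two terms add up to
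$$\rho\log\rho-(\rho-1)\log(\rho-z)-z-\log z.$$
Equation (2) gives $(1-z)^2\le\epsilon$, so $-z-\log z\le-1+O(\epsilon)$. Thus, with $0\log0=0$,
$$\frac1n\log\det M_S\le\rho\log\rho-(\rho-1)\log(\rho-1)-1+O\!\left(\rho\epsilon+\epsilon\log\tfrac1\epsilon\right).\tag{9}$$
Comparing with the YES case gives the ratio for D-design. For $\rho=1$ we have $\det M_S=\mathrm{vol}(S)^2$, and we get part 1.

For A-design take $\eta=\sqrt\epsilon$ and $Y=Y(\rho,\eta)$. By (2),
$$\frac1n\mathrm{tr}(\eta I+M_S)^{-1}=\frac{1-y_\eta(A_S)}\eta\ge\frac Y{\rho-Y}-7\sqrt\epsilon.\tag{10}$$
As $\epsilon\to0$ we have $Y\to1$. The right side tends to $1/(\rho-1)$ if $\rho>1$, and to infinity if $\rho=1$. In the YES case, $\frac1n\mathrm{tr}\,M_S^{-1}\le1/((1-\epsilon)\rho)$. This proves both claims for A-design.

The claim for E-design with $\rho=1$ follows from $\lambda_{\min}(M_S)\le n/\mathrm{tr}\,M_S^{-1}$. For $\rho>1$ it follows from Lemma 12 in the appendix. □

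Part 1 also holds for the largest simplex with arbitrary vertices among the given points. To see this, add the origin to the input. Every $n$-simplex is covered by the $n+1$ cones from the origin over its facets, so the gap shrinks by a factor of at most $n+1$.

### 6.2 Volume sampling

**THEOREM 10.** *There are absolute constants $C$ and $p_0$ such that, for each fixed $p\ge p_0$, it is NP-hard to approximate $Z_p$ within $e^{(p/2-C\log p)k}$. No polynomial time sampler has this factor unless NP = RP.*

PROOF. Apply Theorem 2 with $\rho_0=1$, $\epsilon=1/p$ and $k=n$. By (9), there is an absolute constant $C_1$ such that, in the NO case, every $k$-subset has
$$\mathrm{vol}(S)^p\le e^{-(p/2-C_1\log p)k}.$$
Call subsets that obey this bound *small*. There are at most $(em/k)^k=e^{O(k\log p)}$ subsets in all. So in any instance, the small subsets contribute at most $e^{-(p/2-O(\log p))k}$ to $Z_p$. In the YES case $Z_p\ge(1-1/p)^{pk/2}\ge e^{-k}$. This proves the first claim.

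In the YES case, the small subsets also have total probability at most $e^{-(p/2-O(\log p))k}$ under $P$. If $C$ is large enough, a sampler with the stated factor outputs a subset that is not small with probability at least $1/2$. In the NO case no such subset exists. This is a one-sided test for an NP-hard problem. □

### 6.3 Column subset selection

**THEOREM 11.** *Fix $p\ge2$, $0<\gamma<1$ and $1\le c<\sqrt{(1+\gamma)/(2\gamma)}$. It is NP-hard to find at most $(1+\gamma)k$ input points whose span has $L_p$-error at most $c$ times that of the best $k$ input points.*

PROOF. Apply Theorem 2 with $\rho_0=1$ and $\epsilon=\sigma^4$, for a small rational $\sigma>0$. Let $k=n$ and $\eta=\sigma^2$. The input points are $b_i=(a_i,\sigma\mathbf 1_i)\in\mathbb R^{n+m}$. For $i\notin S$, the squared distance from $b_i$ to the span of the selected points is
$$\eta+\min_z\left(\|a_i-A_Sz\|^2+\eta\|z\|^2\right)=\eta\,(1+a_i^TGa_i),\qquad G=(\eta I+M_S)^{-1}.$$
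In the YES case, some $k$-subset makes every squared distance at most $(2+o(1))\eta$.

In the NO case, let $|S|\le(1+\gamma)n$. Since $Y$ increases with $\rho$, (10) gives $\mathrm{tr}\,G/n\ge1/\gamma-o(1)$. Also $\sum_{i\in S}a_i^TGa_i\le n$. By the last sentence of Theorem 2, the mean squared distance is at least
$$\frac\eta m\left(m-|S|+(1-2\epsilon)\frac mn\,\mathrm{tr}\,G-n\right)\ge\eta\left(1+\frac1\gamma-o(1)\right).$$
For $p\ge2$, the $p$-th power mean of the distances is at least their quadratic mean. So the errors in the two cases differ by a factor of at least $\sqrt{(1+\gamma)/(2\gamma)}-o(1)$. □

## APPENDIX

## A. THE SMALLEST EIGENVALUE

To bound the smallest eigenvalue, we continue the equation of Lemma 8 analytically to negative $\eta$.

**LEMMA 12.** *Fix a rational $\rho>1$ and $\lambda>(\sqrt\rho-1)^2$, and run the reduction with $\rho_0=\rho$. If $\epsilon$ is small enough and the Label Cover value is at most $\delta$, then every multiset $S$ of size $N=\rho n$ has $\lambda_{\min}(M_S)<\lambda$.*

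PROOF. Suppose there is a sequence of counterexamples with $\epsilon\to0$. Fix $0<s<\lambda'<\lambda$ and $K>\rho$. We will show that
$$s\le\left(\sqrt{\rho/(1-\rho/K)}-1\right)^2.\tag{11}$$
For $s$ near $\lambda$ and large $K$, this is a contradiction.

*Few small eigenvalues.* Let $W$ be the light matrix in (4), and let $A=\tilde QW$. The spectral distribution of $M_S$ and the expected spectral distribution of $AA^T$ have means at most $\rho$. So both converge weakly along a subsequence. By (4), the two limits have the same Stieltjes transform for $\eta\in[1,2]$, and hence are equal. Thus $AA^T$ has $o(n)$ eigenvalues below $\lambda'$ in expectation.

Put $C_u=\sum_bW_{ub}^TW_{ub}$, and delete the blocks $u$ with $\mathrm{tr}\,C_u>KD$. They form at most a $\rho/K$ fraction of the blocks. By interlacing, the deletion does not increase the number of eigenvalues below $\lambda'$. From now on, $A$ denotes the remaining rows.

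Let $\nu_u$ be the probability measure defined by $\int\phi\,d\nu_u=\mathbb E\,\mathrm{tr}\,\phi(AA^T)_{uu}/D$. Its mean is $\mathrm{tr}\,C_u/D\le K$, since the rotations are independent and have mean zero. The average over $u$ of $\nu_u([0,\lambda'))$ is $o(1)$. For complex $\eta$ with $\mathrm{Re}\,\eta>-\lambda'$, define
$$\bar g_u=\int\frac{d\nu_u(t)}{\eta+\max(t,\lambda')},\qquad B=\sum_u\bar g_uC_u,$$
$$r_u=\frac{\bar g_u}D\,\mathrm{tr}[C_u(I+B)^{-1}],\qquad e_u=1-\eta\bar g_u-r_u.$$

*The equation for $\eta\in[1,2]$.* We claim that the average of $|e_u|$ is $o(1)$ for each such $\eta$. Lemma 8 gives this with $g_u$ in place of $\bar g_u$, and with the factors $\theta_{ub}$ included in $C_u$.

Removing those factors changes each $r_u$ by a factor $1+O(\epsilon)$, by monotonicity of the matrix inverse. This is harmless because $D\sum_ur_u\le N$.

To pass from $g_u$ to $\bar g_u$, regard the $r_u$ as functions of positive variables $g_u$, and put $T=(I+\sum_ug_uC_u)^{-1}$. Then
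$$D\sum_u\left|\frac{\partial r_u}{\partial g_{u'}}\right|\le\mathrm{tr}[C_{u'}T]+\sum_ug_u\,\mathrm{tr}[C_uTC_{u'}T]\le2\,\mathrm{tr}\,C_{u'}\le2KD.$$
The average of $|g_u-\bar g_u|$ is $o(1)$, so the claim follows.

*The equation for $\eta=-s$.* On the half-plane $\mathrm{Re}\,\eta>-\lambda'$ we have $\mathrm{Re}\,\bar g_u>0$, and hence $\|(I+B)^{-1}\|\le1$. So the $e_u$ are analytic there and bounded on compact sets, uniformly along the sequence. Average the functions $\pm e_u$, with each sign chosen to match that of $e_u(-s)$. This average tends to zero on $[1,2]$, so by Vitali's theorem it tends to zero at $-s$. In other words, the average of $|e_u(-s)|$ is $o(1)$.

Set $\eta=-s$. Jensen's inequality gives $\bar g_u\ge1/(K+\lambda')$. Therefore all but an $o(1)$ fraction of the remaining blocks satisfy
$$r_u-1\ge(1-o(1))\,s\,\bar g_u.$$
Call these blocks *good*. Their total dimension $n'$ is at least $(1-\rho/K-o(1))n$.

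*Convexity.* Define $h_i$, $c_{ui}$ and $q_{ui}=\bar g_uc_{ui}h_i$ from $B$, as in the proof of Theorem 7. Then
$$\sum_iq_{ui}=Dr_u,\qquad\sum_uq_{ui}=1-h_i,\qquad\sum_{u,i}c_{ui}\le N.$$
The function $\psi(t)=(1-t^{-1/2})^{-2}=\sum_{j\ge0}(j+1)t^{-j/2}$ is convex and decreasing for $t>1$. We use the inequality $(1-a)(1-b)\le(1-\sqrt{ab})^2$ with $a=1/r_u$ and $b=1-h_i$. For good $u$ and $q_{ui}>0$, it gives
$$c_{ui}\ge(1-o(1))\frac{s\,q_{ui}}{(r_u-1)h_i}\ge(1-o(1))\,s\,\frac{q_{ui}}{r_u}\,\psi\!\left(\frac{r_u}{1-h_i}\right).$$
Over these pairs, the weights $q_{ui}/r_u$ add up to $n'$, and the weighted sum of the arguments $r_u/(1-h_i)$ is at most $N$. By Jensen's inequality,
$$N\ge(1-o(1))\,s\,n'\,\psi(N/n').$$
Since $t/\psi(t)=(\sqrt t-1)^2$, this proves (11). □
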